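# How Random Must a Fallible Teacher Be? A Threshold for Learning Monotone DNF with DNF Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Angluin and Slonim showed that monotone DNF formulas can be learned in polynomial time from equivalence and membership queries when each membership answer is missing, independently, with a constant probability. We determine how much of this independence is needed by learners whose hypotheses are DNF formulas. If the omissions are only known to be $k$-wise independent, then $n$-variable monotone DNF formulas can be learned in polynomial time if and only if $k=\Omega(n/\log^2 n)$. The lower bound uses no complexity assumption. It holds for every constant rate of omissions, with the target fixed in advance and the counterexamples chosen on-line. For $n^{2/3}\le k\le n$ we learn $m$-term formulas in randomized time $(mn)^{O(1)}2^{O(n/(k\log n))}$, and below the threshold the exponent $n/(k\log n)$ is optimal up to a constant factor.

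**Keywords:** exact learning, monotone DNF formulas, incomplete membership oracle, limited independence, lower bounds

## 1. Introduction

Suppose a student is learning to recognize edible mushrooms. She may show any specimen to a guide, who either classifies it correctly or shrugs. From time to time an examiner tests her current theory and produces a specimen that it gets wrong. If the guide's shrugs are scattered at random, the student can work around them by asking about similar specimens. But the gaps in a person's knowledge have causes, and a pattern that is invisible in a hundred answers may be plain in a million. An examiner who overhears the lessons may notice the pattern and start choosing specimens on which the guide is no help. How patternless must the shrugs be for the student to succeed?

We settle this question for monotone DNF formulas, for learners that use DNF hypotheses, with $k$-wise independence as the measure. Angluin and Slonim (1994) proved that this class is learnable in polynomial time when the omissions are fully independent, and they began their list of open questions by pointing to that assumption. We show that it can be weakened to $k$-wise independence for $k$ of order $n/\log^2 n$, and no further. For instance, there is a teacher who answers each membership query with probability $.99$, whose omissions are $n^{.99}$-wise independent, and who forces every such learner to spend time $2^{n^{\Omega(1)}}$ on some target of polynomial size.

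### 1.1. Related Work

Monotone DNF formulas are learnable in polynomial time with a perfect membership oracle (Angluin, 1988). Without one, they are not so learnable using DNF hypotheses (Angluin, 1990). Hellerstein, Kletenik, Sellie, and Servedio (2012) show that the time required in that case is $2^{\tilde\Theta(\sqrt n)}$ for targets of polynomial size.

For independent omissions with probability $p$, Bshouty and Eiron (2002) improve the result of Angluin and Slonim to an expected $O((mn/(1-p))^2)$ queries. Simon (2004) and Feldman and Shah (2009) show that independent omissions can destroy polynomial learnability, but for classes constructed for the purpose. Angluin, Kriķis, Sloan, and Turán (1997) consider omissions chosen maliciously, and allow time polynomial in their number. That allowance is exponential when a constant fraction of the answers is missing. We know of no earlier bounds on the independence needed to learn monotone DNF.

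Our proofs borrow several ideas. The lower bound uses approximate fingerprints (Angluin, 1990) and the encoding of a bit by two monotone variables (Kearns, Li, Pitt, and Valiant, 1987). It marks counterexamples with keys that are hard to alter, much as Angluin and Kharitonov (1991) use signatures, although we need no cryptography. It also exploits the fact that $k$-wise independent bits can be constant on a large set far more often than independent bits (see Alon and Nussboim, 2008; Benjamini, Gurel-Gurevich, and Peled, 2012). The algorithm follows Angluin and Slonim in adding unverified terms to its hypothesis. It also intersects counterexamples, an established device (Angluin, Frazier, and Pitt, 1992; compare Bshouty and Eiron, 2002).

### 1.2. Overview of the Model

A target $h_*$ is fixed, and then a set $M\subseteq\{0,1\}^n$ of *missing* vectors is drawn from a distribution that does not depend on $h_*$. A membership query on $x$ returns "I don't know" if $x\in M$, and $h_*(x)$ otherwise. We call this a *$k$-wise incomplete oracle* if each event $x\in M$ has probability $p$ and any $k$ of these events are independent.

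Equivalence queries are answered correctly. As in the original model, counterexamples are chosen by an *on-line* adversary. It knows the target and sees the queries and answers so far, but has no other access to $M$. Its computation is not restricted.

The learner may be randomized. It is given $n$, $k$, $p$, and an upper bound $m$ on the number of terms of $h_*$. Its hypotheses are DNF formulas, not necessarily monotone, and it *succeeds* when it makes an equivalence query that is equivalent to $h_*$. A learner has *cost* at most $Q$ if it makes at most $Q$ queries and no hypothesis has more than $Q$ terms. Cost is a lower bound on running time.

### 1.3. Discussion of the Model

Angluin and Slonim observe that learning is hard if the teacher refuses all queries in a subcube and the target is placed inside that subcube. Our model rules out such collusion. The omissions are independent of the target, and any $k$ membership queries are answered exactly as they would be in the original model.

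The adversary therefore begins with no knowledge of the teacher's blind spots. It must find them by watching queries that the learner chooses. We construct an oracle for which the learner cannot prevent this: every useful answer that she obtains also teaches the adversary something about $M$.

### 1.4. The Importance of Independence

The following rough calculation, which is not used in the proofs, explains the threshold. A counterexample may have about $n/3$ ones that are irrelevant to the term it satisfies, or some other constant fraction of $n$. The learner can guess $j$ of them with probability $2^{-\Theta(j)}$. To defeat a polynomial time learner, the teacher must therefore be silent on a Hamming ball of radius $j\gg\log n$. Such a ball has about $n^j$ points, so $k$-wise independence permits it to be entirely missing with probability $n^{-\Theta(jk)}$. The adversary has $2^{\Theta(n)}$ counterexamples to choose from. It can thus hope for a silent ball when $jk\log n\ll n$, that is, when $k\ll n/\log^2 n$.

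Section 3 constructs the oracle, Section 4 proves the lower bound (Theorem 6), and Section 5 gives the matching algorithm (Theorem 10).

## 2. Preliminaries

Throughout, $0<p<1$ is fixed, $\epsilon=1-p$, and $n$ is sufficiently large. Implied constants may depend on $p$, and logarithms are to base 2. Until Corollary 11 we assume $n^{2/3}\le k\le n$. We write
$$\lambda=\frac{n}{k\log n}.$$

Vectors are ordered componentwise. The *meet* $v\wedge w$ is the componentwise "and," and $|v|$ is the number of ones in $v$. For $w\le v$, the *interval* $[w,v]$ consists of the vectors between $w$ and $v$, and has *dimension* $|v|-|w|$. If this dimension is at most $d$, then $w$ is a *$d$-descendant* of $v$. We identify a monotone term with the least vector that satisfies it.

A *$k$-independent labeling* of a set assigns vectors over $\mathbb F_2$ to its elements so that any $k$ or fewer distinct elements have linearly independent labels. A set of size at most $2^b$ has such a labeling in $\mathbb F_2^{kb}$: embed it in the field with $2^b$ elements, and label $\alpha$ by $(1,\alpha,\ldots,\alpha^{k-1})$. This is the usual Vandermonde construction (see Alon, Babai, and Itai, 1986).

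## 3. An Oracle with Predictable Blind Spots

In this section and the next, assume also that $k=o(n/\log^2 n)$. Put
$$a=\lceil\log(1/p)\rceil,\qquad r=\lfloor n/3\rfloor,\qquad j=\Big\lfloor\frac{n}{100ak\lceil\log n\rceil}\Big\rfloor,\qquad \nu=2j\lceil\log n\rceil.$$
Then $j=\Theta(\lambda)$, $j/\log n\to\infty$, and $j\le n^{1/3}$. Moreover,
$$\nu+1+ak\nu\le 2ak\nu\le n/25\le r/8.\tag{1}$$

Divide the variables into $2r$ *key variables* $u_1,\ldots,u_r,u'_1,\ldots,u'_r$ and $n-2r$ *data variables*. For $y\in\{0,1\}^r$, let $c(y)$ be the vector with $u_i=y_i$, $u'_i=1-y_i$, and every data variable equal to 1. Let $B(y)$ be the Hamming ball of radius $2j$ about $c(y)$. It has at most $n^{2j}\le 2^\nu$ members.

Let $Y\subseteq\{0,1\}^r$ be a code with minimum distance greater than $2j$, to be chosen in Lemma 3. The balls $B(y)$ for $y\in Y$ are disjoint. Partition $\{0,1\}^n$ into *cells*, namely these balls and a singleton for each remaining vector. Let $\hat x$ be the center of the cell containing $x$. Fix a $k$-independent labeling $\Psi$ of $\{0,1\}^n$ in $\mathbb F_2^{kn}$. Within each cell, fix a $k$-independent labeling $\psi$ in $\mathbb F_2^{k\nu}$.

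A *seed* is a tuple $\sigma=(A_1,\ldots,A_a)$ of $k\nu\times kn$ matrices over $\mathbb F_2$. It *hides* $x$ if
$$\psi(x)^{\mathsf T}A_i\,\Psi(\hat x)=0\qquad\text{for } i=1,\ldots,a.$$
The oracle draws a uniformly random seed $\sigma_*$ and puts every vector that it hides into $M$. It puts each other vector into $M$ independently with probability $(p-2^{-a})/(1-2^{-a})$.

**Lemma 1** *This is a $k$-wise incomplete oracle with failure probability $p$.*

**Proof:** Consider $k$ distinct vectors. The distinct centers $c$ of their cells have linearly independent labels, so the vectors $A_i\Psi(c)$ are independent and uniform. Within a cell, the labels $\psi(x)$ are linearly independent. Hence the $ak$ bits in the definition of hiding are independent and uniform, and the $k$ vectors are hidden independently with probability $2^{-a}$. The last step raises this probability to $p$ and preserves independence. ■

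The adversary will guess the seed, and will revise its guess when a vector that it expected to be missing is answered. It will not have to do so often.

**Lemma 2** *Suppose that for $i=1,\ldots,R$, the seed $\sigma_i$ hides $x_i$ but none of $x_1,\ldots,x_{i-1}$. Then $R<n^{3a}$.*

**Proof:** The indicator that $\sigma$ hides $x$ is the $\mathbb F_2$-valued function
$$\phi_x(\sigma)=\prod_{i=1}^a\big(1+\psi(x)^{\mathsf T}A_i\Psi(\hat x)\big).$$
It lies in the span of the monomials containing at most one entry from each matrix. This space has dimension at most $(k^2\nu n+1)^a<n^{3a}$. The matrix with entries $\phi_{x_e}(\sigma_i)$ is triangular with ones on the diagonal, so $\phi_{x_1},\ldots,\phi_{x_R}$ are linearly independent. ■

Now define
$$Z(\sigma)=\{y\in Y: A_i\Psi(c(y))=0\text{ for all } i\}.$$
If $y\in Z(\sigma)$, then $\sigma$ hides all of $B(y)$. We need these silent balls to be evenly spread.

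A *random subcube* of $\{0,1\}^r$ is obtained by independently leaving each coordinate free with probability $1/2$, and otherwise fixing it to a uniformly random bit. Let $\beta=2^{-\nu-1-ak\nu}$, so that $\beta\ge2^{-r/8}$ by (1). A subcube $C$ is *balanced* for $\sigma$ if
$$|Z(\sigma)\cap C|\ge\beta|C|/2\qquad\text{and}\qquad|Z(\sigma)|\le2\beta2^r.$$
A seed is *good* if a random subcube is balanced for it with probability at least $1-2^{-r/16}$.

**Lemma 3** *The code $Y$ can be chosen so that a fraction $1-o(1)$ of the seeds are good.*

**Proof:** Let $Y$ be the zero set of a uniformly random affine map from $\mathbb F_2^r$ to $\mathbb F_2^{\nu+1}$. There are at most $2^\nu$ nonzero vectors of weight at most $2j$, so $Y$ has the required distance with probability at least $1/2$.

The definition of $Z(\sigma)$ makes sense for every $Y$. When both $Y$ and $\sigma$ are random, the events $y\in Z(\sigma)$ are pairwise independent and have probability $\beta$. A random subcube has dimension less than $r/4$ with probability at most $e^{-r/8}$. By Chebyshev's inequality, a fixed subcube $C$ of dimension at least $r/4$ is unbalanced with probability at most
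$$\frac{4}{\beta|C|}+\frac1{\beta2^r}\le5\cdot2^{-r/8}.$$
By Markov's inequality, $\sigma$ fails to be good with probability at most $6\cdot2^{-r/16}$. Conditioning on the distance of $Y$ at most doubles this probability, and some code does as well as the average. ■

## 4. The Lower Bound

The target has two further parameters, an integer $1\le t\le2j$ and a probability $0<\pi\le1/2$. Let
$$S=n^{3a},\qquad\mu=\lceil n(1-\pi)^{-t}\rceil.$$

The *key term* of a subcube $C$ contains $u_i$ for each coordinate $i$ fixed to 1, and $u'_i$ for each coordinate fixed to 0. Thus $c(y)$ satisfies it exactly when $y\in C$. To form a *random block*, draw a random subcube $C$ and $\mu$ sets of data variables, including each variable in each set independently with probability $\pi$. The block has one term for each set, consisting of that set together with the key term of $C$.

Draw independent blocks $g_1,\ldots,g_S$, with subcubes $C_1,\ldots,C_S$. Writing $+$ for disjunction, put
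$$f_i=u_1u'_1+\cdots+u_ru'_r+g_1+\cdots+g_i\quad(0\le i\le S),\qquad h_*=f_S.$$
The target has at most $m=r+S\mu$ terms. Call a vector *legal* if it satisfies no term $u_iu'_i$. Every $f_i$ is 1 on illegal vectors.

A *probe* of $y$ is a vector obtained from $c(y)$ by setting exactly $t$ data variables to 0. A small hypothesis cannot accept all the probes without accepting something much lower.

**Lemma 4** *Let $h$ be a DNF formula with fewer than $(r/2j)^t$ terms that accepts every probe of $y$. Then $h$ accepts a vector obtained from $c(y)$ by setting more than $2j$ data variables to 0.*

**Proof:** There are at least $\binom rt\ge(r/2j)^t\binom{2j}t$ probes, so some term accepts more than $\binom{2j}t$ of them. Between them, these probes have zeros in more than $2j$ data positions. The vectors satisfying a term are closed under meets, even if the term has negated variables. The meet of these probes is the required vector. ■

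We now describe a *script*, an imaginary teacher that answers both kinds of queries. It works in stages, beginning with stage 1, and does not look at block $i$ before stage $i$. "First" refers to any fixed ordering.

**Stage** $i$:

1. Let $\sigma_i$ be the first good seed that hides none of $x_1,\ldots,x_{i-1}$. If there is none, or if $C_i$ is not balanced for $\sigma_i$, abort.
2. Draw $y_i$ uniformly from $Z(\sigma_i)\cap C_i$.
3. Answer queries as follows until the stage ends.
   - To a membership query $x\in M$, answer "I don't know."
   - To a membership query $x\notin M$ outside $B(y_i)$, answer $f_{i-1}(x)$.
   - To a membership query $x\notin M$ inside $B(y_i)$, answer $f_i(x)$, set $x_i=x$, and begin stage $i+1$.
   - To an equivalence query $h$, return the first probe of $y_i$ that $h$ rejects. If there is none, return the first vector supplied by Lemma 4.

The seed $\sigma_i$ hides $x_i$, since $x_i\in B(y_i)$. By Lemma 2 fewer than $S$ stages end, so the script never runs out of blocks. It also never accepts a hypothesis. The main lemma shows that it is nevertheless likely to be telling the truth.

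**Lemma 5** *Let $Q\le2^j$ and $Q<(r/2j)^t$. For every learner of cost at most $Q$, there are a target with at most $r+S\mu$ terms and an on-line adversary against which the learner, using the oracle of Section 3, succeeds with probability at most*
$$4SQ\mu(1-\pi)^j+o(1).$$

**Proof:** Run the learner against the script, stopping it if it is about to exceed cost $Q$. The *subject* of a step is the vector queried or the counterexample returned. We bound the probabilities of four bad events.

*(E1) The script aborts.* The vectors $x_e$ are not in $M$, so $\sigma_*$ hides none of them. Hence $\sigma_i$ exists whenever $\sigma_*$ is good, which has probability $1-o(1)$. The seed $\sigma_i$ is chosen independently of $C_i$. So the probability of meeting an unbalanced subcube is at most $S2^{-r/16}=o(1)$.

*(E2) Two of the subcubes intersect, or some set of $t$ data variables meets every term of some block.* Two random subcubes conflict in each coordinate with probability $1/8$. A given set of $t$ data variables meets every term of a block with probability $(1-(1-\pi)^t)^\mu\le e^{-n}$. Thus (E2) has probability at most $S^2(7/8)^r+S2^ne^{-n}=o(1)$.

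*(E3) For some $e$, a legal subject occurring before stage $e$ satisfies the key term of $C_e$.* These subjects are independent of $C_e$. A legal vector has a zero in each pair $u_i,u'_i$, so it satisfies a random key term with probability at most $(3/4)^r$. Thus (E3) has probability at most $SQ(3/4)^r=o(1)$.

*(E4) For some $i$, a legal subject of stage $i$ lies outside $B(y_i)$ and satisfies $g_i$.* Here we must show that $y_i$ reveals little about which coordinates of $C_i$ are free. Fix $i$. Condition on $M$, the learner's coins, the earlier blocks, and the earlier choices $y_e$. We may suppose that stage $i$ is reached and $\sigma_i$ exists. Write $Z=Z(\sigma_i)$, and suppose that $0<|Z|\le2\beta2^r$, since otherwise the script aborts. For each $y\in Z$, the subjects of stage $i$ when $y_i=y$ now form a fixed list of at most $Q$ vectors. This is because, once $y_i$ is chosen, block $i$ is consulted only for the answer that ends the stage.

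Let $J$ be the set of fixed coordinates of $C_i$. The pair $(y_i,J)$ determines $C_i$. A particular subcube with fixed set $J$ is drawn with probability $2^{-r-|J|}$. If it is balanced, it contains at least $\beta2^{r-|J|}/2$ members of $Z$. So the probability that the stage proceeds with any particular pair $(y,J)$ is at most
$$2^{-r-|J|}\cdot\frac{2}{\beta2^{r-|J|}}=2^{-r}\cdot\frac2{\beta2^r}\le\frac{4}{2^r|Z|}.$$
At the price of a factor of 4, we may therefore take $y$ to be uniform in $Z$ and $J$ to be an independent, uniformly random set of coordinates. The sets of data variables remain independent of both.

In this experiment, fix $y$ and one term of $g_i$. The term contains each variable that is 1 in $c(y)$ independently, with probability at least $\pi$. Now let $x$ be a legal vector outside $B(y)$. Each key bit that changes from 0 in $c(y)$ to 1 in $x$ has a partner that changes from 1 to 0. So $x$ has zeros in more than $j$ positions where $c(y)$ has ones, and it satisfies the term with probability at most $(1-\pi)^j$. Summing over terms, subjects, and stages bounds the probability of (E4) by $4SQ\mu(1-\pi)^j$.

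Suppose that none of these events occurs. We check that every answer is correct for $h_*$.

- Membership answers on illegal vectors are always correct. On legal vectors they are correct because (E3) and (E4) fail.
- A probe of $y_i$ satisfies the key term of $C_i$. Since (E2) fails, it satisfies $g_i$, and so it is a positive example.
- A vector from Lemma 4 is legal and lies outside $B(y_i)$. It falsifies $g_i$ because (E4) fails, and it falsifies the other blocks because the subcubes are disjoint. So it is a negative example.

In particular, every hypothesis receives a true counterexample.

Finally, an on-line adversary can follow the script alongside the real oracle. To do so it needs only the blocks, its own coins, and the vectors $x_e$, which it observes when they are answered. If the script aborts or would give an incorrect answer, the adversary abandons it and answers in any correct way. Outside the four bad events, the real run coincides with the scripted one, and the learner fails. By averaging we may fix the blocks and the adversary's coins. ■

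**Theorem 6** *Fix $0<p<1$, and let $n^{2/3}\le k=o(n/\log^2n)$. There are a constant $\gamma>0$ and, for each large $n$, a $k$-wise incomplete oracle with the following properties, for learners that use DNF hypotheses.*

*(a) For every learner of cost at most $2^{\gamma\sqrt{n/k}}$, there are a monotone DNF target with $n^{O(1)}$ terms and an on-line adversary against which it succeeds with probability $o(1)$.*

*(b) For every learner of cost at most $2^{\gamma\lambda}$, there are a monotone DNF target with $2^{o(\lambda)}$ terms and an on-line adversary against which it succeeds with probability $o(1)$.*

**Proof:** We apply Lemma 5 twice, noting that $r/2j\ge\sqrt n$.

For (a), let $L=\sqrt{j\log n}$. Then $L=\Theta(\sqrt{n/k})$, $L\le j$, and $L/\log n\to\infty$. Take
$$t=\lceil L/\log n\rceil,\qquad\pi=1/t,\qquad Q=2^{L/3}.$$
We have $(r/2j)^t\ge2^{L/2}>Q$ and $\mu\le4n$. Since $j/t=(1-o(1))L$, we also have $(1-\pi)^j\le e^{-j/t}\le2^{-L}$. The success probability is at most $16n^{3a+1}2^{-2L/3}+o(1)=o(1)$, and the target has $O(n^{3a+1})$ terms.

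For (b), take
$$t=\lceil2j/\log n\rceil,\qquad\pi=1/2,\qquad Q=2^{j/2}.$$
Then $(r/2j)^t\ge2^j>Q$, and $r+S\mu=2^{o(j)}$. The success probability is at most $2^{-j/2+o(j)}+o(1)=o(1)$. Since $j=\Theta(\lambda)$, this proves (b). ■

For $p=1/2$, the targets in (a) have $O(n^4)$ terms. Nothing in the proof requires $M$ to be secret from the learner, so the theorem holds even if she is told in advance which queries will go unanswered.

## 5. A Matching Learning Algorithm

An analysis that tosses a fresh coin for each new query is no longer available, since earlier answers may determine later ones. Instead we identify properties that $M$ is likely to have, and give an algorithm that works for every $M$ with those properties. Call a set $W$ of vectors *exposed* if at least $\epsilon|W|/2$ of its members lie outside $M$. The next lemma is the standard moment bound (see Bellare and Rompel, 1994).

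**Lemma 7** *For any $k$-wise incomplete oracle, a fixed set $W$ with $|W|\ge k^{3/2}$ fails to be exposed with probability at most $|W|^{-k/8}$.*

**Proof:** Let $k'$ be the largest even integer not exceeding $k$. The $k'$th central moment of $|W\setminus M|$ is the same as under full independence. Integrating Hoeffding's inequality bounds it by $2(k'/2)!\,(|W|/2)^{k'/2}\le(k|W|)^{k'/2}$. By Markov's inequality, the probability in question is at most
$$\Big(\frac{4k}{\epsilon^2|W|}\Big)^{k'/2}\le\big(4\epsilon^{-2}|W|^{-1/3}\big)^{k'/2}\le|W|^{-k/8}.\qquad■$$

Define
$$D=\Big\lceil\frac{16n}k+2\log n\Big\rceil,\qquad s=\lceil k^{4/5}\rceil,\qquad b(K)=64+\Big\lceil\frac{64K\log(3n/K)}{k\log n}\Big\rceil.$$

**Lemma 8** *With probability $1-o(1)$, every interval of dimension at least $D$ is exposed. If $m\le2^k$, then with probability $1-o(1)$ the following also hold for every term $T$ of $h_*$ and every $v\ge T$, where $K=|v|-|T|$.*

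*(i) If $K>k^{1/5}$, the vectors in $[T,v]$ with exactly $|v|-b(K)$ ones form a nonempty exposed set.*

*(ii) If $K\le k^{1/5}$, every interval $[w,v]\subseteq[T,v]$ of dimension at least $2\log k$ is exposed.*

*(iii) If $K\le k^{1/5}$, and $s$ vectors in $[T,v]$ have $\binom s2$ distinct pairwise meets, then the set of these meets is exposed.*

**Proof:** There are $3^n$ intervals. By Lemma 7, one of dimension at least $D$ fails to be exposed with probability at most $2^{-Dk/8}\le4^{-n}$. This proves the first assertion.

For (i), write $b=b(K)$. Then $b\le65+64K/k$, so
$$K/b\ge\min(K,k)/129\ge n^{2/15}/129\ge n^{1/8}.$$
The set has $\binom Kb\ge n^{b/8}$ members, and it fails to be exposed with probability at most $n^{-bk/64}\le n^{-k}(3n/K)^{-K}$. For given $T$ and $K$ there are at most $\binom nK\le(3n/K)^K$ choices of $v$. The total probability of failure is at most $mn\cdot n^{-k}=o(1)$.

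The sets in (ii) and (iii) number at most $2m(n+1)^{k^{1/5}}2^{sk^{1/5}}=2^{O(k)}$. Each has at least $k^{3/2}$ members, and so fails to be exposed with probability at most $k^{-3k/16}$. The total is again $o(1)$. ■

The algorithm has parameters $d$, $l$, and $q$. It keeps the set $X$ of positive counterexamples received so far. It also keeps a list $V$ of positive examples, one for each counterexample, which it tries to move downward. To *test* a vector is to make a membership query on it.

```
Descend(v, X):
    Let U be the set of all meets v ∧ x_1 ∧ ... ∧ x_l
        with x_1, ..., x_l in X (repetitions allowed)
    For each w in U
        Test w and a batch of q uniformly random vectors of [w, v]
    Endfor
    For b = 1, ..., |v|
        Test a batch of q vectors, each obtained from v by
            changing a uniformly random set of b ones to zeros
    Endfor
    If some tested vector v' ≠ v was answered "yes" then
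        Return Descend(v', X)
    Endif
    Return v, U
End.

Learn:
    Let h, X, and V be empty
    While the equivalence query on h returns a counterexample x
        If h(x) = 1 then
            Delete the terms of h that x satisfies
        Else
            Add x to X and append x to V
            For each entry v of V
                Set (v, U) = Descend(v, X)
                Add to h every d-descendant of every member of U
            Endfor
        Endif
    Endwhile
End.
```

A *round* is the processing of one positive counterexample. A term that is a positive example of $h_*$ is never deleted, which gives the following fact.

$(*)$ Once a positive example $w$ has been added to $h$, no later positive counterexample $x$ satisfies $x\ge w$.

A *stall of length $N$* consists of a term $T$ of $h_*$, a vector $v\ge T$, and $N$ rounds, not necessarily consecutive, with two properties. Each of these rounds has a counterexample $x\ge T$, and one fixed entry of $V$ equals $v$ at the end of each of them.

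**Lemma 9** *If **Learn** completes $R=m(n+1)N$ rounds, then these rounds contain a stall of length $N$.*

**Proof:** The entries of $V$ are always positive examples, and they only decrease. For each $i\le R$, choose a term $T_i$ of $h_*$ below the value of the $i$th entry after round $R$. Then $T_i$ is also below the counterexample of round $i$. Some term $T$ is chosen for at least $(n+1)N$ indices. The entry with the least such index exists and lies above $T$ at the end of all the corresponding rounds. It takes at most $n+1$ values, so one value occurs at the end of $N$ of them. ■

**Theorem 10** *Fix $0<p<1$, and let $n^{2/3}\le k\le n$. There is a randomized learner using monotone DNF hypotheses that, for every $k$-wise incomplete oracle and every monotone DNF target with at most $m$ terms, succeeds with probability $1-o(1)$ within time*
$$(mn)^{O(1)}\,2^{O\left(\min\left\{\lambda,\ \sqrt{(n/k)\log n\,\log(mn)}\right\}\right)}.$$
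*This holds even if the adversary knows $M$.*

**Proof:** We may assume $m\le2^n$. Fix a set $M$ with the properties in Lemma 8. We give two settings of the parameters, each with a number $N=n^{O(1)}$, and put $R=m(n+1)N$.

Call an invocation of **Descend** *unlucky* if it makes no recursive call, although in one of its batches each test has probability at least $n^2/q$ of getting "yes" on a vector other than $v$. Given the past, an invocation is unlucky with probability at most $e^{-n^2}$. The first $R$ rounds contain at most $(n+1)R^2=2^{O(n)}$ invocations, so with probability $1-o(1)$ none is unlucky.

We show that in this case there is no stall of length $N$, so that by Lemma 9 there are fewer than $R$ rounds. These rounds add at most $R^{l+2}(n+1)^d$ terms to $h$, and every negative counterexample deletes at least one. The algorithm therefore succeeds in time polynomial in $R^l$, $n^d$, and $q$.

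*First setting.* Let
$$d=\Big\lceil\sqrt{D\log(mn)/\log n}\,\Big\rceil,\qquad l=N=\lceil D/d\rceil+1,\qquad q=\lceil4n^2/\epsilon\rceil.$$
Suppose there is a stall at $v\ge T$, with counterexamples $x_1,\ldots,x_l$ in order. Put $w_i=v\wedge x_1\wedge\cdots\wedge x_i$, so that $w_i\ge T$. The $d$-descendants of $w_i$ are added to $h$ in the round of $x_i$. Since $w_{i+1}\le x_{i+1}$, fact $(*)$ shows that $w_{i+1}$ is not among them. Hence $[w_l,v]$ has dimension at least $(l-1)d\ge D$.

This interval is exposed and consists of positive examples. A random member of it differs from $v$ and is answered "yes" with probability at least $\epsilon/4$. The invocation that returned $v$ in the last round of the stall was therefore unlucky, a contradiction. The running time is
$$2^{O(l\log(mn)+d\log n)}=(mn)^{O(1)}2^{O(\sqrt{D\log n\log(mn)})}.\tag{2}$$

*Second setting, for $m\le2^k$.* Let
$$d=0,\qquad l=2,\qquad N=k^7,\qquad q=\lceil4\epsilon^{-1}n^{67}2^{256\lambda}\rceil.$$
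Suppose there is a stall at $v\ge T$, with counterexamples $x_1,\ldots,x_N$. Let $K=|v|-|T|$, and consider the invocation that returned $v$ in the last round of the stall.

Suppose first that $K>k^{1/5}$, and let $b=b(K)$. Changing a random set of $b$ ones of $v$ to zeros gives a vector above $T$ with probability $\binom Kb/\binom{|v|}b\ge(K/3n)^b$. Since $z\log^2(3/z)\le4$ for $0<z\le1$,
$$b\log\frac{3n}K\le65\log n+\frac{64K\log^2(3n/K)}{k\log n}\le65\log n+256\lambda.$$
By (i), each test in this batch gets "yes" with probability at least $(\epsilon/2)n^{-65}2^{-256\lambda}\ge n^2/q$. So the invocation was unlucky.

Suppose instead that $K\le k^{1/5}$. The vectors $w_i=v\wedge x_i$ lie in $[T,v]$, and by $(*)$ they are distinct. If some interval $[w_i,v]$ has dimension at least $2\log k$, then by (ii) the invocation was again unlucky.

Otherwise, every interval $[w_i\wedge w_e,v]$ has fewer than $k^4$ members. Draw $z_1,\ldots,z_s$ independently and uniformly from the $w_i$. For three distinct indices $i,e,f$, the probability that $z_f\ge z_i\wedge z_e$ is less than $k^4/N$. Since $s^3k^4<N$, there is a choice for which this never happens. Its pairwise meets are distinct: if two different pairs had the same meet, a member of one pair that is not in the other would lie above the meet of the other. All these meets belong to $U$ and were tested. By (iii), at least two of them were answered "yes," and one of the two differs from $v$. So the invocation could not have returned $v$.

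Thus the second setting has no stall, and it runs in time $(mn)^{O(1)}2^{O(\lambda)}$.

It remains to combine the two settings. If $m>2^k$, then $D\log n\le k<\log m$, and (2) is polynomial. So the bound with exponent $O(\lambda)$ is attained for every $m$. If $n/k<\log n$, that bound is polynomial. Otherwise $D=O(n/k)$, and (2) gives the other exponent. The learner uses the better setting. ■

Theorem 6(b) shows that, for $n^{2/3}\le k=o(n/\log^2n)$, the time cannot be improved to $(mn)^{O(1)}2^{o(\lambda)}$ with DNF hypotheses. In the same range, for $m$ a sufficiently large fixed power of $n$, the optimal time lies between $2^{\Omega(\sqrt{n/k})}$ and $2^{O(\sqrt{n/k}\,\log n)}$. This has the same form as the bound for equivalence queries alone, with $n/k$ in place of $n$.

**Corollary 11** *Fix $0<p<1$ and any function $k=k(n)\ge1$. Monotone DNF formulas can be learned in polynomial time with DNF hypotheses, with probability at least $2/3$ for every $k$-wise incomplete oracle and every on-line adversary, if and only if $k=\Omega(n/\log^2n)$.*

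**Proof:** A $k$-wise incomplete oracle is also $k'$-wise incomplete for every $k'\le k$. If $k=\Omega(n/\log^2n)$, apply Theorem 10 with some $k'\le k$ of order $n/\log^2n$, for which $\lambda=O(\log n)$. Otherwise $k=o(n/\log^2n)$ along an infinite sequence of values of $n$. Along that sequence, apply Theorem 6(a) with $\max(k,\lceil n^{2/3}\rceil)$ in place of $k$. The targets have polynomial size, and the cost is $2^{\omega(\log n)}$. ■

## 6. Future Directions

Our lower bound is information-theoretic, so it must restrict the hypotheses. With arbitrary hypotheses and unlimited time, the halving algorithm needs only $O(mn)$ equivalence queries. Does the same threshold hold for polynomial time learners whose hypotheses are circuits, under a cryptographic assumption?

The adversary of Section 4 searches an exponentially large space for a good seed and a silent ball. We do not know whether an adversary limited to polynomial time can do as much damage.

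Parts (i)–(iii) of Lemma 8 use the fact that the target is fixed before the omissions are drawn. The threshold may move if the order is reversed. It would also be useful to extend the matching bounds to $k<n^{2/3}$, and to close the gap of a factor $\log n$ in the exponent for targets of polynomial size.
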